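\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\goodevent}{\mathcal{E}^{\mathsf{good}}}

\title{Collaborative Learning with One Classifier at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit collaborative learning of $n$ data distributions, each of which is labeled with error at most $\eps$ by one of $k$ unknown classifiers from a class of VC dimension $d$. Deng and Qiao~\cite{DQ24} proved that, for constant accuracy and confidence, $O(kd\log(n/k) + n\log n)$ samples suffice. They learn the $k$ classifiers jointly, through an augmented hypothesis class whose VC dimension must be bounded.

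We give a simpler proof that stays within the original class. Our learner fits one classifier at a time and never discards its training data. The parameter $k$ enters through the pigeonhole principle, and the sample complexity is a harmonic sum. The only results that we quote are the Sauer--Shelah lemma and the Chernoff bound. The proof recovers the theorem in all parameters and removes one of the terms in its bound.
\end{abstract}

\section{Introduction}

Suppose that $n$ users each need a classifier that is accurate on their own data. If their tasks are related, pooling the data should be cheaper than learning $n$ times. Blum, Haghtalab, Procaccia and Qiao~\cite{BHPQ17} made this precise in the model of \emph{Collaborative PAC Learning}. When one classifier from a class of VC dimension $d$ labels everyone's data, they reduce the leading term of the sample complexity from $nd$ to $d\log n$.

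Deng and Qiao~\cite{DQ24} extended this to users who fall into $k$ hidden clusters, with one classifier for each cluster. Their main theorem has the leading term $kd\log(n/k)$. To prove it, they encode $k$ classifiers, together with an assignment of users to classifiers, as a single hypothesis. They bound the VC dimension of the resulting class and run a version of the algorithm of~\cite{BHPQ17} on it.

We show that this encoding can be avoided. Our contributions, stated formally in Section~\ref{sec:results}, are the following.
\begin{itemize}
    \item We prove the main theorem of~\cite{DQ24} by analyzing a greedy learner with a single loop. The whole proof, including the generalization bound behind it, is in Section~\ref{sec:upper}.
    \item As a by-product, a small change to the learner removes the need to know $k$ and gives a bound that adapts to the sizes of the clusters.
\end{itemize}

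\subsection{Problem Setup}

Let $\F \subseteq \{0,1\}^{\X}$ have VC dimension $d$. For a distribution $\D$ on $\X \times \{0,1\}$, write $\err_{\D}(f) \coloneqq \Pr_{(x,y)\sim\D}[f(x) \ne y]$. For a finite sequence $S$ of labeled examples, $\err_S(f)$ is the fraction of its entries that $f$ mislabels. We make the measurability assumptions that are customary in VC theory.

A learner samples adaptively from distributions $\D_1, \ldots, \D_n$ and outputs classifiers $\hat f_1, \ldots, \hat f_n$. It is \emph{$(\eps,\delta)$-PAC} if, with probability at least $1-\delta$, we have $\err_{\D_i}(\hat f_i) \le \eps$ for all $i \in [n]$. Its \emph{sample complexity} is the expectation of its total number of draws. Throughout, $1 \le k \le n$ and $\eps, \delta \in (0,1)$. Inside $O(\cdot)$, we read $\log x$ as $\max\{1, \ln x\}$.\footnote{The bound of~\cite{DQ24} must be read in the same way, since $k = n$ unrelated tasks need $\Omega(nd)$ samples.}

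\subsection{Our Results}\label{sec:results}

\paragraph{The sample complexity bound.} We work under the assumption of~\cite{DQ24}, which goes back to~\cite{CM12}.

\begin{definition}[$(k,\eps)$-Realizability]\label{def:realizable}
    We call $\D_1, \ldots, \D_n$ $(k,\eps)$-realizable with respect to $\F$ if there are a partition of $[n]$ into \emph{clusters} $C_1, \ldots, C_k$ and classifiers $f^*_1, \ldots, f^*_k \in \F$ with $\err_{\D_i}(f^*_j) \le \eps$ whenever $i \in C_j$.
\end{definition}

The classifiers need not be distinct, so we may take the clusters to be non-empty.

\begin{theorem}\label{thm:main}
    On distributions that are $(k,\eps)$-realizable with respect to $\F$, Algorithm~\ref{algo:main} is $(8\eps,\delta)$-PAC. In every execution, the number of samples that it draws is
    \[
        O\left(\frac{kd\log(n/k)\log(1/\eps)}{\eps} + \frac{n\log(n/\delta)}{\eps}\right).
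    \]
\end{theorem}

This implies Theorem~1 of~\cite{DQ24}, which gives the same guarantee with an additional $n\log k\log(1/\eps)/\eps$ term in the bound.

\paragraph{The idea of the proof.} Treat $\eps$ and $\delta$ as constants. When $t$ distributions remain, some $s = \lceil t/k\rceil$ of them lie in one cluster, so a single classifier fits $s$ of the training sets. If each training set has size about $d/s + \log n$, then \emph{any} classifier that fits $s$ of them is accurate on at least half of these $s$ distributions, whichever clusters they come from. A test identifies such a half, and we retire it. The remaining distributions keep their training data and add to it as $s$ decreases. The $t$-th distribution from the end therefore costs at most about $d/\lceil t/k\rceil + \log n$ samples over the entire execution, and
\[
    \sum_{t=1}^{n}\left(\frac{d}{\lceil t/k\rceil} + \log n\right) = O(kd\log(n/k) + n\log n).
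\]
Keeping the data is what makes the greedy approach affordable. A round retires only about a $1/(2k)$ fraction of the distributions, so drawing new training sets in each round would lose a factor of $k$.

\paragraph{Comparison with the earlier proof.} The only earlier proof that we know of is that of~\cite[Section~3 and Appendix~A]{DQ24}. Its key step is an $O(kd + n\log k)$ bound on the VC dimension of the augmented class. Our proof has no counterpart of this step, as we never count tuples of classifiers or assignments to clusters. The earlier proof then quotes a generalization bound~\cite[Theorem~5.7]{AB99} for the augmented class. We need a one-sided bound for $\F$ alone, and prove it directly (Lemma~\ref{lemma:tail}). We also dispense with the mixture distributions, the round-dependent confidence parameters, the separate stage for the last $k$ distributions, and the truncation of executions that draw too many samples.

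\paragraph{Sharper accuracy and unknown $k$.} Deng and Qiao remark that the factor $8$ can be lowered to any constant above $1$, and that a doubling trick handles an unknown $k$. Our proof covers both extensions, and needs no doubling.

\begin{theorem}\label{thm:adaptive}
    Fix a constant $\alpha > 0$. After a change of the sample sizes, Theorem~\ref{thm:main} holds with $(1+\alpha)\eps$ in place of $8\eps$. Moreover, there is a learner that is not given $k$ and that, for any non-empty clusters $C_1, \ldots, C_k$ as in Definition~\ref{def:realizable}, is $((1+\alpha)\eps,\delta)$-PAC with sample complexity
    \[
        O\left(\frac{d\log(1/\eps)}{\eps}\sum_{j=1}^{k}(1 + \ln|C_j|) + \frac{n\log(n/\delta)}{\eps}\right).
    \]
\end{theorem}

By the AM--GM inequality, the sum is at most $k(1 + \ln(n/k))$. It can be smaller: for one large cluster and $k-1$ singletons, it is at most $k + \ln n$.

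\subsection{Related Work}

\paragraph{Collaborative learning.} The scheme of training a candidate, testing it, and retiring the distributions on which it does well is due to~\cite{BHPQ17}. It is used in~\cite{DQ24}, and recently in~\cite{HSJ26} for learning under bounded label noise. Crammer and Mansour~\cite{CM12} gave VC dimension bounds for multi-task learning with $k$ shared hypotheses, which~\cite{DQ24} sharpened.

Closest to our argument is the work of Qiao~\cite{Qiao18} on collaboration with adversarial users. That algorithm searches for a classifier consistent with nine tenths of the active datasets, and its analysis takes a union bound over subsets of users. The technique reappears in~\cite[Section~7]{DQ24} for a special family of hypothesis classes. We borrow both the search and the union bound. Those two analyses concern classifiers with zero training error, draw new data in every round, and pass through a coupling with i.i.d.\ samples from a mixture. What we add is the use of subsets of relative size $1/k$ together with training sets that persist across rounds.

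\paragraph{Best-arm identification.} Keeping old samples, with a budget per survivor that is inversely proportional to the number of survivors, is the schedule of the Successive Rejects algorithm of Audibert, Bubeck and Munos~\cite{ABM10}. Our harmonic sum arises in the same way as theirs.

\paragraph{Symmetrization.} Lemma~\ref{lemma:tail} is a relative deviation bound of a standard kind, and we claim no novelty for it. Its proof is the ghost sample argument of Vapnik and Chervonenkis~\cite{VC71}, with unequal weights on the two samples as in the offset and shifted symmetrization of~\cite{LRS15,ZH18}.

\section{Discussion on Open Problems}

\paragraph{The logarithmic overhead.} Deng and Qiao ask whether the factor $\log(n/k)$ in the leading term is necessary. We do not settle this. In our proof, the factor is the sum $\sum_{s \le \lceil n/k\rceil} 1/s$, which our learner pays on every instance.

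\paragraph{Rounds and running time.} Our learner samples in $O(k\log(n/k))$ rounds, compared with $O(\log(n/k))$ in~\cite{DQ24}. Both learners rely on exhaustive search. Ours looks for one classifier that fits many datasets, whereas theirs looks for $k$ classifiers that together fit all the data. For which hypothesis classes is the former search tractable?

\section{Sample Complexity Upper Bound}\label{sec:upper}

This section contains the proof of Theorem~\ref{thm:main}. We use two textbook facts.
\begin{itemize}
    \item \emph{The Sauer--Shelah lemma}~\cite{Sauer72,Shelah72}. The class $\F$ labels any $m$ points in at most $\sum_{j=0}^{d}\binom{m}{j}$ ways.
    \item \emph{The Chernoff bound}~\cite[Chapter~4]{MU05}. Let $X$ be the average of $m$ independent Bernoulli variables with mean $p$, and let $q > 0$ and $\gamma \in (0,1]$. If $p \le q$, then $\Pr[X \ge (1+\gamma)q] \le e^{-\gamma^2qm/3}$. If $p \ge q$, then $\Pr[X \le (1-\gamma)q] \le e^{-\gamma^2qm/2}$.
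\end{itemize}

\subsection{The Learning Algorithm}

Algorithm~\ref{algo:main} uses test sets of size $b$ and training sets of sizes $m_1 \ge m_2 \ge \cdots \ge m_n$, where
\[
    b \coloneqq \left\lceil\frac{18\ln(4n^2/\delta)}{\eps}\right\rceil,
    \qquad
    M \coloneqq \frac{4d\ln(4/\eps)}{\eps},
    \qquad
    m_s \coloneqq b + \left\lceil\frac{M}{s}\right\rceil.
\]
Ties are broken arbitrarily. An index is \emph{retired} when it is removed from $G$. Every round retires at least one index, so the algorithm terminates. The value of $s$ never increases, so the training sets only grow.

\begin{algorithm}[ht]
    \caption{Learning One Classifier at a Time}\label{algo:main}
    \begin{algorithmic}[1]
        \STATE \textbf{Input:} Class $\F$, parameters $k, \eps, \delta$, and sampling oracles for $\D_1, \ldots, \D_n$.
        \STATE $G \gets [n]$; let $S_1, \ldots, S_n$ be empty;
        \WHILE{$G \ne \emptyset$}
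            \STATE $s \gets \lceil |G|/k\rceil$;
            \STATE For each $i \in G$, append samples from $\D_i$ to $S_i$ until $|S_i| = m_s$;
            \STATE Choose $f \in \F$ and $U \subseteq G$ with $|U| = s$ to minimize $\max_{i \in U}\err_{S_i}(f)$;
            \STATE For each $i \in U$, draw a fresh test set $T_i$ of $b$ samples from $\D_i$;
            \STATE For the $\lceil s/2\rceil$ indices $i \in U$ with the smallest $\err_{T_i}(f)$, set $\hat f_i \gets f$ and remove $i$ from $G$;
        \ENDWHILE
        \STATE \textbf{Return:} $\hat f_1, \ldots, \hat f_n$;
    \end{algorithmic}
\end{algorithm}

Counting the samples involves no probability.

\begin{lemma}\label{lemma:cost}
    Algorithm~\ref{algo:main} always draws at most $2n$ test sets and at most $n(b+1) + kM(1 + \ln\lceil n/k\rceil)$ training samples.
\end{lemma}

\begin{proof}
    A round that draws $s$ test sets retires at least $s/2$ indices, which gives the first claim. Now list the indices in order of retirement. The $t$-th from the end is retired in a round that begins with $|G| \ge t$, so its final training set has size at most $m_{\lceil t/k\rceil}$. Each value of $\lceil t/k\rceil$ occurs at most $k$ times, and hence
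    \[
        \sum_{t=1}^{n}m_{\lceil t/k\rceil}
        \le n(b+1) + k\sum_{s=1}^{\lceil n/k\rceil}\frac{M}{s}
        \le n(b+1) + kM(1 + \ln\lceil n/k\rceil). \qedhere
    \]
\end{proof}

\subsection{A Generalization Bound}

The examples in the next lemma may come from different distributions, so it applies directly to a concatenation of training sets.

\begin{lemma}\label{lemma:tail}
    Let $S$ be a sequence of $N$ independent labeled examples, and let $\mu(f) \coloneqq \E[\err_S(f)]$ for each fixed $f$. Then
    \[
        \Pr\left[\exists f \in \F:\ \err_S(f) \le 2\eps \text{ and } \mu(f) > 6\eps\right] \le (4/\eps)^d e^{-\eps N/2}.
    \]
\end{lemma}

\begin{proof}
    Let $S'$ be an independent copy of $S$, and define
    \[
        Z_f \coloneqq (3/2)^{N\err_{S'}(f)}\,(1/2)^{N\err_S(f)},
        \qquad
        Z \coloneqq \max_{f \in \F}Z_f.
    \]
    If $S$ admits an $f$ as in the statement, then Jensen's inequality over $S'$, applied to this $f$, gives
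    \[
        \E[Z \mid S] \ge (3/2)^{6\eps N}(1/2)^{2\eps N} = (729/256)^{\eps N} \ge e^{\eps N}.
    \]
    By Markov's inequality, the probability in question is at most $e^{-\eps N}\E[Z]$.

    To bound $\E[Z]$, toss a fair coin for each $t \in [N]$ to decide whether to exchange the $t$-th entries of $S$ and $S'$. This preserves the joint distribution of $(S,S')$. Fix the $2N$ examples, so that only the coins are random. Each $Z_f$ is then a product of $N$ independent factors, one for each pair. The factor is $1$ if $f$ is right on both examples, $3/4$ if it is wrong on both, and uniform on $\{1/2, 3/2\}$ otherwise. Thus $Z_f$ has mean at most $1$. Classifiers that label the $2N$ points alike have the same $Z_f$, so we may bound the maximum by a sum over labelings. The Sauer--Shelah lemma and the binomial theorem now give
    \[
        \E[Z] \le \sum_{j=0}^{d}\binom{2N}{j} \le (4/\eps)^d(1 + \eps/4)^{2N} \le (4/\eps)^d e^{\eps N/2}. \qedhere
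    \]
\end{proof}

\subsection{Correctness of the Algorithm}

Fix clusters and classifiers as in Definition~\ref{def:realizable}. For the analysis, generate $m_1$ independent training samples from each $\D_i$ in advance, and reveal them to the algorithm in order as it asks for them. Let $S_{i,s}$ consist of the first $m_s$ of them. In a round with parameter $s$, we have $S_i = S_{i,s}$ for all $i \in G$.

\begin{definition}\label{def:good}
    The event $\goodevent$ is the intersection of three conditions.
    \begin{enumerate}
        \item For all $s \in [n]$, $j \in [k]$ and $i \in C_j$, we have $\err_{S_{i,s}}(f^*_j) \le 2\eps$.
        \item For all $s \in [n]$ and $f \in \F$, fewer than $s/2$ indices $i \in [n]$ satisfy both $\err_{S_{i,s}}(f) \le 2\eps$ and $\err_{\D_i}(f) > 6\eps$.
        \item Each time a classifier $f$ is tested on a set $T_i$, we have
        \[
            \err_{\D_i}(f) \le 6\eps \implies \err_{T_i}(f) \le 7\eps
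            \qquad\text{and}\qquad
            \err_{T_i}(f) \le 7\eps \implies \err_{\D_i}(f) \le 8\eps.
        \]
    \end{enumerate}
\end{definition}

The first two conditions do not refer to the choices of the algorithm. This is why the training data can be reused freely.

\begin{lemma}\label{lemma:good}
    $\Pr[\goodevent] \ge 1 - \delta$.
\end{lemma}

\begin{proof}
    Let $\beta \coloneqq \delta/(4n^2)$, so that $e^{-\eps b/18} \le \beta$. By the Chernoff bound, Condition~1 fails for a given pair $(i,s)$ with probability at most $e^{-\eps m_s/3} \le \beta$. Conditionally on the past, a given test violates Condition~3 with probability at most $\max\{e^{-\eps b/18}, e^{-\eps b/16}\} \le \beta$. There are $n^2$ pairs and at most $2n$ tests.

    For Condition~2, fix $s$ and a set $W \subseteq [n]$ of size $w = \lceil s/2\rceil$. Let $S$ be the concatenation of the $S_{i,s}$ over $i \in W$. Its length is $N = wm_s \ge wb + M/2$. If some $f$ satisfies both inequalities of Condition~2 for every $i \in W$, averaging over $W$ gives $\err_S(f) \le 2\eps$ and $\mu(f) > 6\eps$. By Lemma~\ref{lemma:tail}, this has probability at most
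    \[
        (4/\eps)^d e^{-\eps M/4}e^{-\eps wb/2} = e^{-\eps wb/2} \le \beta^w.
    \]
    There are at most $n^w$ sets $W$, so Condition~2 fails for a given $s$ with probability at most $(n\beta)^w \le n\beta$.

    The total failure probability is at most $(n^2 + 2n + n^2)\beta \le \delta$.
\end{proof}

\begin{lemma}\label{lemma:correct}
    On the event $\goodevent$, we have $\err_{\D_i}(\hat f_i) \le 8\eps$ for all $i \in [n]$.
\end{lemma}

\begin{proof}
    Consider any round. By the pigeonhole principle, some cluster contains at least $s = \lceil |G|/k\rceil$ members of $G$. By Condition~1, the minimizing pair $(f,U)$ therefore satisfies
    \begin{equation}\label{eq:fit}
        \err_{S_{i,s}}(f) \le 2\eps \quad\text{for all } i \in U.
    \end{equation}
    By Condition~2, at least $\lceil s/2\rceil$ members of $U$ have $\err_{\D_i}(f) \le 6\eps$, and by Condition~3 their test errors are at most $7\eps$. So the $\lceil s/2\rceil$ smallest test errors are all at most $7\eps$. By Condition~3 again, every index retired in this round has $\err_{\D_i}(f) \le 8\eps$.
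\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Lemmas~\ref{lemma:good} and~\ref{lemma:correct} show that the algorithm is $(8\eps,\delta)$-PAC. By Lemma~\ref{lemma:cost}, it never draws more than $n(3b+1) + kM(1 + \ln\lceil n/k\rceil)$ samples. Substituting the values of $b$ and $M$ gives the stated bound.
\end{proof}

\section{Sharper Accuracy and an Unknown Number of Clusters}

The two parts of Theorem~\ref{thm:adaptive} come from two changes to Section~\ref{sec:upper}. The first affects only the constants.

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}, the first part]
    We may assume $\alpha \le 1$. Replace the thresholds $2\eps, 6\eps, 7\eps, 8\eps$ by $a_1\eps, a_2\eps, a_3\eps, a_4\eps$, where $a_j \coloneqq 1 + j\alpha/4$. As a function of $\lambda$, the quantity
    \[
        \rho \coloneqq a_2\ln(1+\lambda) + a_1\ln(1-\lambda)
    \]
    vanishes at $0$ and has derivative $a_2 - a_1 > 0$ there. We can thus fix $\lambda \in (0,1)$, depending only on $\alpha$, with $\rho \in (0,1]$.

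    In the proof of Lemma~\ref{lemma:tail}, use the bases $1+\lambda$ and $1-\lambda$ in place of $3/2$ and $1/2$. The lower bound on $\E[Z \mid S]$ becomes $e^{\rho\eps N}$. Each factor of $Z_f$ is $1$, or $1-\lambda^2$, or uniform on $\{1-\lambda, 1+\lambda\}$, so its mean is still at most $1$. Using $\rho\eps/4$ for $\eps/4$ in the last display of that proof, we obtain the bound $(4/(\rho\eps))^d e^{-\rho\eps N/2}$.

    Accordingly, set $M \coloneqq 4d\ln(4/(\rho\eps))/(\rho\eps)$. In Lemma~\ref{lemma:good}, the bound for a set $W$ becomes $e^{-\rho\eps wb/2}$. Since $1 < a_1$ and $a_2 < a_3 < a_4$, each Chernoff bound there is at most $e^{-c\eps b}$ for some $c \in (0,\rho/2]$ that depends only on $\alpha$. Replace $18$ by $1/c$ in the definition of $b$. The proofs of Lemmas~\ref{lemma:cost}, \ref{lemma:good} and~\ref{lemma:correct} then apply with the new thresholds.
\end{proof}

The second change lets the data determine $s$.

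\begin{proof}[Proof of Theorem~\ref{thm:adaptive}, the second part]
    Use the parameters above, with $\delta/n$ in place of $\delta$. Initialize $s \gets n$, and replace Lines~4 and~5 of Algorithm~\ref{algo:main} by the following step.
    \begin{quote}
        Extend $S_i$ to size $m_s$ for each $i \in G$. If $s > 1$ and no $f \in \F$ has error at most $a_1\eps$ on $s$ of these training sets, decrease $s$ by one and repeat this step.
    \end{quote}
    This learner does not use $k$, and the step always ends with $s \le |G|$. There are still at most $2n$ tests, so the proof of Lemma~\ref{lemma:good} gives $\Pr[\goodevent] \ge 1 - \delta/n$. On $\goodevent$, inequality~\eqref{eq:fit} holds with threshold $a_1\eps$ in every round: by construction if $s > 1$, and by Condition~1 if $s = 1$. The rest of the proof of Lemma~\ref{lemma:correct} gives the accuracy guarantee.

    On $\goodevent$, we also have $|G \cap C_j| \le s$ for all $j$ at all times. This is true initially, and whenever $|G \cap C_j| = s$, Condition~1 shows that $f^*_j$ prevents $s$ from decreasing. Hence the member of $C_j$ that is $t$-th from the end, in order of retirement within $C_j$, is retired with $s \ge t$. The number of training samples is therefore at most
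    \[
        \sum_{j=1}^{k}\sum_{t=1}^{|C_j|}m_t \le n(b+1) + M\sum_{j=1}^{k}(1 + \ln|C_j|).
    \]
    Outside $\goodevent$, there are at most $nm_1$ training samples, which adds at most $m_1 \le b + M + 1$ to the expectation. The tests add at most $2nb$ samples, and the bound follows.
\end{proof}

\end{document}
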